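# Tree-width and the number of scenarios in robust optimality conditions with connected worst-case sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fritz John condition of Saadati and Oveisiha for robust multiobjective problems in Asplund spaces takes a weak\* closed convex hull over all worst-case scenarios. We determine how many scenarios are needed when the uncertainty set is a locally connected compact metric space and the worst-case sets are connected near the solution. We assume the usual Lipschitz and closedness conditions on the constraints, a solid ordering cone, and a strictly Lipschitzian objective. In every infinite-dimensional Asplund space, the answer is then the bramble number of the uncertainty set. The lower bound is attained by convex piecewise affine problems with a Slater point. For a finite graph, the number is its *largeur d'arborescence*, which equals its tree-width or exceeds it by one. For a square it is infinite. In contrast, if the constraints are also smooth in the decision variable, two scenarios suffice on every compact planar uncertainty set. Under pseudo convexity and a constraint qualification, the bramble number is also the exact threshold for Mond–Weir strong duality.

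**Keywords** Robust nonsmooth multiobjective optimization · Optimality conditions · Duality · Limiting subdifferential · Bramble · Tree-width

**Mathematics Subject Classification (2020)** 90C17 · 90C29 · 90C46 · 49J52 · 05C83

## 1. Introduction

In *robust optimization*, a decision must satisfy its constraints for every value of an uncertain parameter. Lagrange multipliers are carried by the parameter values, or *scenarios*, that are worst at the solution. The fewer scenarios an optimality condition involves, the closer it is to that of an ordinary nonlinear program.

One scenario per constraint is enough when the uncertainty set is convex and suitably regular constraints are concave in the parameter [9, 11]. Examples in [11] show that convexity and concavity cannot simply be omitted. Without them, Chuong [4] in finite dimensions and Saadati and Oveisiha [16] in Asplund spaces take a convex hull over all worst-case scenarios. Carathéodory's theorem reduces such a hull to finitely many terms [7], and topological or geometric hypotheses can lower Carathéodory numbers further [2, 6]. These reductions are finite-dimensional and give no bound in the setting of [16].

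Let $Z$ and $Y\ne\{0\}$ be Asplund spaces, and let $K\subset Y$ be a pointed closed convex cone with an interior point $e$. Let $f:Z\to Y$ be locally Lipschitz, let $\mathcal U$ be a nonempty compact metric space, and let $g_i:Z\times\mathcal U\to\mathbb R$ be upper semicontinuous in the second variable. The problem under study is

$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(z)\quad\text{s.t.}\quad g_i(z,u)\le 0,\quad \forall u\in\mathcal U,\ i=1,\dots,n.
$$

Its feasible set is denoted by $F$. We write

$$
\psi_i(z):=\max_{u\in\mathcal U}g_i(z,u),\qquad \mathcal U_i(z):=\{u\in\mathcal U\mid g_i(z,u)=\psi_i(z)\},
$$

and call $\mathcal U_i(z)$ a *worst-case set*. With $\partial$ the limiting subdifferential and $S\subset\mathcal U$, put

$$
C_i(z,S):=\mathrm{cl}^*\mathrm{co}\bigcup_{u\in S}\partial_zg_i(z,u).
$$

**Definition 1.1.** Let $\bar z\in F$ and $s\in\mathbb N:=\{1,2,\dots\}$.

(i) The point $\bar z$ is *weakly robust efficient* if no $z\in F$ satisfies $f(z)-f(\bar z)\in-\operatorname{int}K$.

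(ii) It satisfies the *Fritz John condition with $s$ scenarios* if there are a nonzero pair $(y^*,\mu)\in K^+\times\mathbb R^n_+$ and nonempty sets $S_i\subset\mathcal U_i(\bar z)$ with $|S_i|\le s$ such that

$$
0\in\partial\langle y^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_i\,C_i(\bar z,S_i) \tag{1.1}
$$

and $\mu_i\psi_i(\bar z)=0$ for all $i$. Here $K^+$ is the dual cone of $K$.

The condition of [16, Theorem 3.2] is (1.1) with $S_i=\mathcal U_i(\bar z)$. Our purpose is to find exactly how far these sets can be reduced when the worst-case sets are merely connected. The answer is the following invariant. A *continuum* is a nonempty compact connected set, and a set *pierces* a family if it meets every member.

**Definition 1.2.** A *bramble* in $\mathcal U$ is a family of pairwise intersecting continua. The *bramble number* $b(\mathcal U)$ is the least $s\in\mathbb N$ such that every bramble is pierced by at most $s$ points. It is $\infty$ if there is no such $s$.

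For locally connected $\mathcal U$, under Assumptions (H1)–(H4) below, we prove that $b(\mathcal U)$ scenarios suffice whatever the dimension of $Z$. In every infinite-dimensional $Z$, convex examples show that no smaller number does. Thus a tree requires one scenario, a circle two, and the $r\times r$ grid graph exactly $r$. The growth on grids is caused by nonsmoothness: for smooth constraints we prove that two scenarios suffice on every compact planar set.

Brambles come from the work of Seymour and Thomas [17] on tree-width. The version in Definition 1.2 was used for metric graphs by Amini and Kool [1]. To our knowledge, its connection with multiplier rules is new.

Section 2 collects the analytic and combinatorial tools. Section 3 proves the optimality conditions and the matching lower bound. Section 4 treats Mond–Weir duality.

## 2. Preliminaries

We use the notation of [14]. In particular, $\widehat\partial$ is the Fréchet subdifferential. Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.

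A locally Lipschitz map $f$ is *strictly Lipschitzian* at $\bar z$ if $t_k^{-1}(f(z_k+t_kv)-f(z_k))$ has a norm convergent subsequence whenever $v\in Z$, $z_k\to\bar z$ and $t_k\downarrow0$. This is automatic if $\dim Y<\infty$.

**Lemma 2.1.** *Let the real functions below be locally Lipschitz.*

(i) (See [14, Corollaries 1.81 and 2.25, Theorem 2.34].) *The set $\partial\varphi(\bar z)$ is nonempty and bounded by any local Lipschitz constant. It consists of the weak\* limits of sequences $x_k^*\in\widehat\partial\varphi(z_k)$ with $z_k\to\bar z$.*

(ii) (See [14, Corollary 3.51].) *There are $\zeta\in[z,z']$ and $x^*\in\partial\varphi(\zeta)$ with $\langle x^*,z'-z\rangle\ge\varphi(z')-\varphi(z)$.*

(iii) (See [14, Proposition 1.114, Theorems 3.36 and 3.46].) *If $\bar z$ locally minimizes $\max_{0\le i\le n}\varphi_i$, then $0\in\sum_i\mu_i\partial\varphi_i(\bar z)$ for some $\mu_i\ge0$ that sum to one and vanish at the inactive indices.*

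(iv) (See [14, Corollary 3.43].) *If $h:Z\to Y$ is strictly Lipschitzian at $\bar z$, then*

$$
\partial(\xi\circ h)(\bar z)\subset\bigcup\{\partial\langle y^*,h\rangle(\bar z)\mid y^*\in\partial\xi(h(\bar z))\}.
$$

**Assumptions.** There is an open ball $V$ centered at $\bar z$ such that the following hold for all $i$.

- **(H1)** The function $g_i(\cdot,u)$ is Lipschitz on $V$, with a constant independent of $u$.
- **(H2)** If $z_k\to\bar z$, $u_k\to\bar u\in\mathcal U_i(\bar z)$, and $c_k\in\partial_zg_i(z_k,u_k)$ converge weak\* to $c$, then $c\in\partial_zg_i(\bar z,\bar u)$.
- **(H3)** The set $\mathcal U_i(z)$ is connected for every $z\in V$.
- **(H4)** The map $f$ is strictly Lipschitzian at $\bar z$.

Conditions (H1) and (H2) are those of [4, 16]. Condition (H3) replaces concavity in $u$. Condition (H4) is not assumed in [16], and we use it only to apply Lemma 2.1(iv).

**Definition 2.1.** The *constraint qualification* (CQ) holds at $\bar z\in F$ if

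$$
0\notin\mathrm{cl}^*\mathrm{co}\bigcup\{\partial_zg_i(\bar z,u)\mid \psi_i(\bar z)=0,\ u\in\mathcal U_i(\bar z)\}.
$$

The hull is taken jointly over the active constraints.

When a single constraint is under discussion, we drop the index and write $g$, $\psi$, $\mathcal U(z)$ and $C(z,S)$.

**Lemma 2.2.** *Assume* (H1)–(H3).

(i) *The map $z\mapsto\mathcal U(z)$ has closed graph in $V\times\mathcal U$ and sends connected subsets of $V$ to connected sets.*

(ii) *If $z_k\to\bar z$, $t_k\downarrow0$, $v_k\to v$ and $u_k\to\bar u\in\mathcal U(\bar z)$, then some $c\in\partial_zg(\bar z,\bar u)$ satisfies*

$$
\langle c,v\rangle\ge\limsup_k\frac{g(z_k+t_kv_k,u_k)-g(z_k,u_k)}{t_k}.
$$

*Proof.* By (H1), $g$ is jointly upper semicontinuous on $V\times\mathcal U$ and $\psi$ is continuous on $V$. Hence the graph $\{g\ge\psi\}$ is closed. Since $\mathcal U$ is compact, the map is upper semicontinuous. An upper semicontinuous map with nonempty connected values preserves connectedness, which gives (i).

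For (ii), pass to a subsequence realizing the upper limit. By Lemma 2.1(ii), the quotient is at most $\langle c_k,v_k\rangle$, where $c_k\in\partial_zg(\zeta_k,u_k)$ and $\zeta_k\to\bar z$. The sequence $(c_k)$ is bounded. Take a weak\* convergent subsequence and apply (H2). ∎

We turn to brambles. By compactness of $\mathcal U^s$, a family of closed sets is pierced by $s$ points as soon as each finite subfamily is. Finite brambles therefore suffice in Definition 1.2.

Graphs are finite and simple, and we identify them with their geometric realizations. A *decomposition* of a graph $H$ consists of a finite tree $T$ and a nonempty subtree $T_v$ for each vertex $v$ of $H$. It is required that $T_v$ and $T_w$ intersect, or are joined by an edge of $T$, whenever $vw$ is an edge of $H$. The *bag* at a node $t$ is $X_t:=\{v\mid t\in T_v\}$. For a connected vertex set $B$, the nodes of the trees $T_v$, $v\in B$, form a subtree $T_B$.

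The next lemma is the known duality theorem for pairwise intersecting brambles [1, 10]. We include a proof, following the method of Bellenbaum and Diestel [3].

**Lemma 2.3.** *A graph $H$ with $b(H)\le s$ has a decomposition whose bags have at most $s$ elements.*

*Proof.* Let $\mathcal B$ be a family of pairwise intersecting nonempty connected vertex sets. The induced subgraphs form a bramble, and a piercing point inside an edge can be moved to an end of that edge. So $\mathcal B$ is pierced by at most $s$ vertices.

Call a bag *large* if it has more than $s$ elements. We show by downward induction on $|\mathcal B|$ that some decomposition has no large bag piercing $\mathcal B$. The case $\mathcal B=\emptyset$ is the lemma.

Let $X$ be a smallest vertex set piercing $\mathcal B$. If $X$ contains all vertices, use a single bag. Otherwise it suffices to find, for each component $D$ of $H-X$, a decomposition of $H[D\cup X]$ that has $X$ as a bag and no large bag piercing $\mathcal B$. These decompositions can then be glued at $X$.

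If $D$ misses a member of $\mathcal B$, use the two adjacent bags $X$ and $D$. If not, apply the induction hypothesis to $\mathcal B\cup\{D\}$, which is a larger family because $X$ misses $D$. The resulting decomposition of $H$ settles the claim for $\mathcal B$ unless some large bag $X_r$ pierces $\mathcal B$. In that case $X_r\cap D=\emptyset$.

Every vertex set separating $X$ from $X_r$ pierces $\mathcal B$. By Menger's theorem there are disjoint paths $P_x$, $x\in X$, from $x$ to $X_r$. Each meets $X$ only at $x$ and ends outside $D$, so it avoids $D$. Keep $T_v$ for $v\in D$, enlarge each $T_x$ by the path joining it to $r$, and discard all other vertices. The new bag at $r$ is $X$.

If $x$ is added to the bag at $t$, then $t\in T_{P_x}$, so that bag has lost a vertex of $P_x$. Hence no bag grows. A new large bag, say at $t$, must meet $D$. The old bag $X_t$ was then large and met $D$, so it missed some $B\in\mathcal B$. No added vertex $x$ belongs to $B$, since otherwise $T_B$ would contain $T_x$ and $r$, and hence $t$. Thus the new bag also misses $B$. ∎

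The *largeur d'arborescence* $\operatorname{la}(G)$ is the least $s$ such that $G$ is a minor of the Cartesian product $T\,\square\,K_s$ of some tree and the complete graph on $s$ vertices. It was introduced by Colin de Verdière and is related to tree-width by

$$
\operatorname{tw}(G)\le\operatorname{la}(G)\le\operatorname{tw}(G)+1; \tag{2.1}
$$

see [5]. The following is a topological variant of the min–max theorem of Mescoff, Paul and Thilikos [13].

**Lemma 2.4.** *Every graph $G$ satisfies $b(G)=\operatorname{la}(G)$.*

*Proof.* Let $G$ be a minor of $T\,\square\,K_s$. Every subdivision of $G$ is then a minor of such a product with the same $s$. Indeed, to subdivide an edge $(t,i)(t',i)$ of the product, subdivide $tt'$ in $T$. To subdivide an edge $(t,i)(t,j)$, attach a new leaf to $t$.

Given a finite bramble, we may therefore assume that its members are subgraphs. For each member, project the branch sets of its vertices to $T$. This gives pairwise intersecting subtrees, which have a common node $t$. At most $s$ vertices have branch sets meeting $\{t\}\times K_s$, and they pierce the bramble. Thus $b(G)\le\operatorname{la}(G)$.

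Conversely, put $s=b(G)$. Subdivide $G$ until it has no cycle of length at most $2s$, and take a decomposition from Lemma 2.3. Along each tree edge $tt'$ we insert new bags that transform $X_t$ into $X_{t'}$. If the current bag is $R\ne X_{t'}$, put $P=R\setminus X_{t'}$ and $Q=X_{t'}\setminus R$, and make the first available move:

1. Delete a vertex of $P$ that has no neighbor in $Q$.
2. Replace a vertex of $P$ that has exactly one neighbor in $Q$ by that neighbor.
3. Insert a vertex of $Q$.

In the third case, $P\cup Q$ has at most $2s$ vertices and so induces a forest. This forest has at least $2|P|$ edges. Hence $|P|<|Q|$ and $|R|<|X_{t'}|\le s$. All bags therefore have size at most $s$. In the refined decomposition, adjacent vertices either share a bag or replace one another.

Starting from a root of the tree, label the vertices of each bag injectively by $1,\dots,s$. A vertex keeps its label, a replacing vertex inherits the label of the replaced one, and an inserted vertex receives an unused label. The sets $T_v\times\{\text{label of }v\}$ are then the branch sets of a minor of $T\,\square\,K_s$. Hence $\operatorname{la}(G)\le s$. ∎

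The last lemma is needed only for smooth constraints. It uses the standard splitting of a complex into a skeleton and its dual skeleton.

**Lemma 2.5.** *Let $P$ be a finite Euclidean simplicial complex of dimension at most $3$ whose simplices have diameter less than $\varepsilon$. Let $W:P\rightrightarrows\mathbb R^2$ have compact graph and nonempty connected values. Then there are continuous functions $\lambda_1,\lambda_2:P\to[0,1]$ with sum one, and continuous maps $\varphi_j:\{\lambda_j>0\}\to\mathbb R^2$, such that:*

(i) *$\lambda_2$ vanishes exactly on the $1$-skeleton of $P$;*

(ii) *each point $(x,\varphi_j(x))$ is within $3\varepsilon$ of the graph of $W$.*

*Proof.* In the barycentric subdivision, let $\Gamma_1$ be spanned by the barycenters of the simplices of dimensions $0$ and $1$, and $\Gamma_2$ by those of dimensions $2$ and $3$. Both are graphs. Grouping barycentric coordinates gives

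$$
x=\lambda_1(x)\pi_1(x)+\lambda_2(x)\pi_2(x),
$$

where $\pi_j:\{\lambda_j>0\}\to\Gamma_j$ is continuous and moves points by less than $\varepsilon$.

At each vertex $x$ of $\Gamma_j$, choose $\gamma_j(x)\in W(x)$. For an edge $\sigma$, the set $W(\sigma)$ is connected, so its open $\varepsilon$-neighborhood is path connected. Extend $\gamma_j$ over $\sigma$ inside this neighborhood, and put $\varphi_j=\gamma_j\circ\pi_j$. ∎

## 3. Robust necessary optimality conditions and their sharpness

The sets of scenarios that arise from a separation argument need not be connected, so they need not form a bramble. Our first result shows that the bramble number nevertheless controls them.

**Lemma 3.1.** *Let $\mathcal U$ be locally connected, and suppose that $b(H)\le s$ for every graph $H$ embedded in $\mathcal U$. Let $O_1,\dots,O_L\subset\mathcal U$ be open and let $w_l\in O_l$. If $w_l$ and $w_j$ lie in one component of $O_l\cup O_j$ for all $l,j$, then the sets $\operatorname{cl}O_l$ are pierced by at most $s$ points.*

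*Proof.* We first construct a graph $H\subset\mathcal U$ in which each pair $w_l,w_j$ is joined by a path inside $O_l\cup O_j$. Start with $H=\{w_1,\dots,w_L\}$ and treat the pairs of distinct points in turn.

Put $O=O_l\cup O_j$. Components of open subsets of a locally connected compact metric space are arcwise connected, so there is an arc $\alpha\subset O$ from $w_l$ to $w_j$. The components of $H\cap O$ are open in $H$. They therefore split the compact set $\alpha\cap H$ into finitely many compact pieces.

Starting at $w_l$, move within the current component of $H\cap O$ to its last point on $\alpha$. Unless this point is $w_j$, follow $\alpha$ to its next point in $H$. That point exists because the other pieces are compact. Repeat. No component is visited twice, so we reach $w_j$ using finitely many subarcs whose interiors miss $H$. Adding them to $H$ gives a finite graph again.

Fix $\varepsilon>0$. Subdivide the final graph so that it is simple, all $w_l$ are vertices, and all edges have diameter less than $\varepsilon$. Take a decomposition from Lemma 2.3. We claim that some bag has distance at most $\varepsilon$ from every $O_l$.

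Suppose not. For each node $t$ choose $l(t)$ with

$$
\operatorname{dist}(X_t,O_{l(t)})>\varepsilon, \tag{3.1}
$$

where the distance to an empty set is $\infty$. Then $t\notin T_{w_{l(t)}}$. Let $t$ point to its neighbor in the direction of this subtree. A tree has more nodes than edges, so two adjacent nodes $t,t'$ point to each other. Put $l=l(t)$ and $j=l(t')$. After deleting the edge $tt'$, the tree $T_{w_j}$ lies on the side of $t$, and $T_{w_l}$ lies on the side of $t'$.

Follow a path of $H$ from $w_j$ to $w_l$ inside $O_l\cup O_j$. Let $v$ be its last vertex for which $T_v$ meets the side of $t$. If $T_v$ meets both sides, then $v\in X_t\cap X_{t'}$. Otherwise the next vertex $v'$ has $T_{v'}$ on the side of $t'$, and the definition of a decomposition forces $v\in X_t$ and $v'\in X_{t'}$.

In both cases $v$ is within $\varepsilon$ of $X_t$ and of $X_{t'}$. By (3.1), $v\notin O_l\cup O_j$, a contradiction. This proves the claim. Letting $\varepsilon\to0$ and using compactness of $\mathcal U^s$ completes the proof. ∎

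We can now estimate the limiting subdifferential of a worst-case function by a fixed number of scenarios.

**Theorem 3.2.** *Let $\mathcal U$ be locally connected with $s:=b(\mathcal U)<\infty$, and let $g$ satisfy* (H1)–(H3). *Then*

$$
\partial\psi(\bar z)\subset\bigcup\big\{C(\bar z,S)\ \big|\ S\subset\mathcal U(\bar z),\ 1\le|S|\le s\big\}.
$$

*Proof.* Suppose that $x^*\in\partial\psi(\bar z)$ lies outside the right-hand side. For $v\in Z$ put

$$
A(v):=\{u\in\mathcal U(\bar z)\mid \langle c-x^*,v\rangle\ge0\ \text{for some }c\in\partial_zg(\bar z,u)\}.
$$

This set is closed, by (H2) and weak\* sequential compactness. Moreover,

$$
A(v)\subset A(v')\cup A(v'')\qquad\text{whenever }v\in[v',v'']. \tag{3.2}
$$

For each $S$ as in the statement, separating $x^*$ from $C(\bar z,S)$ gives $v\in Z$ with $S\cap A(v)=\emptyset$. Since all $A(v)$ lie in $\mathcal U(\bar z)$, every set of at most $s$ points of $\mathcal U$ misses some $A(v)$. By compactness of $\mathcal U^s$, there are $v_1,\dots,v_L\in Z$ and $\delta>0$ such that every such set has distance greater than $\delta$ from some $A(v_l)$. Consequently, the closures of the open sets

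$$
O_l:=\{u\in\mathcal U\mid\operatorname{dist}(u,A(v_l))<\delta\}
$$

cannot be pierced by $s$ points.

Choose $z_k\to\bar z$ and $x_k^*\in\widehat\partial\psi(z_k)$ with $x_k^*\to x^*$ weak\*. Let $Q=\operatorname{co}\{v_1,\dots,v_L\}$. By the definition of Fréchet subgradients, there are $t_k\downarrow0$ with

$$
\psi(z_k+t_kv)-\psi(z_k)\ge t_k\big(\langle x_k^*,v\rangle-1/k\big)\qquad\text{for all }v\in Q. \tag{3.3}
$$

We claim that, for all large $k$ and all $l,j$,

$$
\mathcal U(z_k+t_kv)\subset O_l\cup O_j\qquad\text{for every }v\in[v_l,v_j]. \tag{3.4}
$$

Otherwise, along a subsequence and for a fixed pair $l,j$, there are $v^k\to v$ in $[v_l,v_j]$ and $u_k\in\mathcal U(z_k+t_kv^k)$ with $u_k\to\bar u\notin O_l\cup O_j$. Lemma 2.2(i) gives $\bar u\in\mathcal U(\bar z)$. Also

$$
g(z_k+t_kv^k,u_k)-g(z_k,u_k)\ge\psi(z_k+t_kv^k)-\psi(z_k).
$$

By (3.3) and Lemma 2.2(ii), $\bar u\in A(v)$. Then (3.2) gives $\bar u\in O_l\cup O_j$, a contradiction.

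Fix a large $k$ and choose $w_l\in\mathcal U(z_k+t_kv_l)$. By (3.4) with $j=l$, we have $w_l\in O_l$. By Lemma 2.2(i), the set

$$
\bigcup_{v\in[v_l,v_j]}\mathcal U(z_k+t_kv)
$$

is connected. It contains $w_l$ and $w_j$ and lies in $O_l\cup O_j$. Every graph $H\subset\mathcal U$ satisfies $b(H)\le s$, so Lemma 3.1 pierces the sets $\operatorname{cl}O_l$ by $s$ points. This contradicts their construction. ∎

**Theorem 3.3.** *Let $\mathcal U$ be locally connected with $b(\mathcal U)<\infty$. Every weakly robust efficient point $\bar z$ at which* (H1)–(H4) *hold satisfies the Fritz John condition with $b(\mathcal U)$ scenarios. If* (CQ) *holds at $\bar z$, then $y^*\ne0$.*

*Proof.* The set $B=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}$ is nonempty, convex and weak\* compact. Its support function $\xi$ is Lipschitz and has $\partial\xi(0)=B$. It is negative exactly on $-\operatorname{int}K$. Hence

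$$
\max\{\xi(f(z)-f(\bar z)),\ \psi_1(z),\dots,\psi_n(z)\}
$$

attains its minimum, zero, at $\bar z$. By Lemma 2.1(iii) and (iv), there are $y_0^*\in B$ and $\mu_0,\dots,\mu_n\ge0$ with sum one such that

$$
0\in\mu_0\,\partial\langle y_0^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_i\,\partial\psi_i(\bar z),\qquad \mu_i\psi_i(\bar z)=0\quad(i\ge1). \tag{3.5}
$$

Put $y^*=\mu_0y_0^*$ and apply Theorem 3.2 to each $\psi_i$. This gives (1.1). If $y^*=0$, then $\sum_{i\ge1}\mu_i=1$, and (1.1) contradicts (CQ). ∎

The next theorem is the matching lower bound.

**Theorem 3.4.** *Let $\mathcal U$ be any nonempty compact metric space, let $s<b(\mathcal U)$, and let $\dim Z=\infty$. There is a problem* (RP) *with one constraint such that:*

(i) *$f$ is linear, and $g$ is jointly Lipschitz and convex piecewise affine in $z$;*

(ii) (H1)–(H4) *hold everywhere,* (CQ) *holds on $F$, and $\psi(z)<0$ for some $z$;*

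(iii) *the origin is weakly robust efficient;*

(iv) *at no point $\bar z\in Z$ does* (1.1) *hold with a nonzero pair $(y^*,\mu)\in K^+\times\mathbb R_+$ and a set $S\subset\mathcal U(\bar z)$ with $1\le|S|\le s$.*

*Proof.* Choose a finite bramble $B_1,\dots,B_L$ that cannot be pierced by $s$ points. Choose linearly independent $p_1,\dots,p_L\in Z^*$, and define

$$
f(z):=-\sum_{l=1}^L\langle p_l,z\rangle\,e,\qquad g(z,u):=\max_{1\le l\le L}\big\{\langle p_l,z\rangle-\operatorname{dist}(u,B_l)\big\}.
$$

Assertion (i), (H1) and (H4) are clear. Condition (H2) follows by passing to the limit in the convex subgradient inequality. We have

$$
\psi(z)=\max_l\langle p_l,z\rangle,\qquad \mathcal U(z)=\bigcup\{B_l\mid\langle p_l,z\rangle=\psi(z)\}.
$$

The last set is a union of pairwise intersecting continua, so (H3) holds.

Linear independence gives $0\notin\operatorname{co}\{p_1,\dots,p_L\}$, and hence (CQ). It also gives a point at which every $p_l$ equals $-1$. This proves (ii). Since $f(F)\subset\mathbb R_+e$, assertion (iii) holds.

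If $u\in\mathcal U(\bar z)$, every index attaining the maximum in $g(\bar z,u)$ satisfies $u\in B_l$. Therefore

$$
C(\bar z,S)\subset\operatorname{co}\{p_l\mid B_l\cap S\ne\emptyset\}\qquad\text{for }S\subset\mathcal U(\bar z).
$$

Thus (1.1) implies

$$
\langle y^*,e\rangle\sum_lp_l=\mu\sum_l\alpha_lp_l,
$$

where $\alpha$ is a probability vector that vanishes whenever $B_l\cap S=\emptyset$. If $y^*=0$, then $\mu=0$, which is excluded. So $\langle y^*,e\rangle>0$, and every $\alpha_l$ is positive. Hence $S$ pierces the bramble and $|S|>s$. ∎

Fix $Y$, $K$ and an infinite-dimensional $Z$. Let $N(\mathcal U)$ be the least $s$ such that, in every problem (RP) with uncertainty set $\mathcal U$, each weakly robust efficient point satisfying (H1)–(H4) satisfies the Fritz John condition with $s$ scenarios. Put $N(\mathcal U)=\infty$ if there is no such $s$.

**Corollary 3.5.** *If $\mathcal U$ is locally connected, then*

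$$
N(\mathcal U)=b(\mathcal U)=\sup\{\operatorname{la}(H)\mid H\text{ is a graph embedded in }\mathcal U\}.
$$

*In particular:*

(i) *For a graph $G$, one has $N(G)=\operatorname{la}(G)\in\{\operatorname{tw}(G),\operatorname{tw}(G)+1\}$.*

(ii) *$N(\mathcal U)=1$ if and only if $\mathcal U$ contains no simple closed curve.*

(iii) *$N(\mathcal U)<\infty$ if and only if some planar graph of maximum degree at most three does not embed in $\mathcal U$.*

*Proof.* The first equality combines Theorems 3.3 and 3.4. By Lemma 2.4, the supremum is at most $b(\mathcal U)$. If the supremum is a finite number $s$, apply Lemma 3.1 to the open $\delta$-neighborhoods of the members of a finite bramble, and let $\delta\to0$. This gives $b(\mathcal U)\le s$.

Assertion (i) follows from Lemma 2.4 and (2.1). Assertion (ii) holds because $\operatorname{la}(H)=1$ exactly for forests.

For (iii), planar graphs of maximum degree three have unbounded tree-width, so $N(\mathcal U)=\infty$ if they all embed. Suppose that such a graph $H_0$ does not embed. A graph having $H_0$ as a minor contains a subdivision of it, because the degrees of $H_0$ are at most three. Thus no graph in $\mathcal U$ has $H_0$ as a minor. Graphs that exclude a fixed planar minor have bounded tree-width [15], and (2.1) completes the proof. ∎

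**Remark 3.1.** (i) Under (H3) and (H4), Theorem 3.3 sharpens the conclusions of [16, Theorem 3.2] and [4, Theorem 3.3] for these uncertainty sets. It keeps the limiting subdifferential of the objective. Unlike [9, 11], it requires no linear structure on $\mathcal U$.

(ii) The construction in Theorem 3.4 needs only $\dim Z\ge L$. Local connectedness is used only in Lemma 3.1, and we do not determine $N(\mathcal U)$ without it.

**Example 3.1.** For $r\ge2$, the $r\times r$ grid graph has tree-width $r$ and is a subgraph of the product of a path with $K_r$. It therefore requires exactly $r$ scenarios. An extremal bramble consists of all unions of one row and one column. The complete graph $K_r$ has tree-width $r-1$ and is a minor of $K_2\,\square\,K_{r-1}$, so it requires exactly $r-1$ scenarios.

**Example 3.2.** On $\mathcal U=[0,1]^2$, a single problem can require infinitely many scenarios. Let $(e_j,e_j^*)_{j\ge0}$ be a biorthogonal sequence in an infinite-dimensional $Z$, with $\|e_j^*\|=1$. For $t\in[0,1]$ put

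$$
p(t)=\sum_{j\ge0}2^{-j}t^je_j^*,\qquad B_t=\{u\in\mathcal U\mid u_1=t\text{ or }u_2=t\},
$$

and define

$$
f(z)=-\Big(\int_0^1\langle p(t),z\rangle\,dt\Big)e,\qquad g(z,u)=\max_{t\in[0,1]}\{\langle p(t),z\rangle-\operatorname{dist}(u,B_t)\}.
$$

The crosses $B_t$ form a bramble. As in Theorem 3.4, (H1)–(H4) hold and the origin is weakly robust efficient. Moreover, $\psi(-e_0)=-1$ and $\partial_zg(0,u)=\operatorname{co}\{p(u_1),p(u_2)\}$.

With finitely many scenarios, (1.1) at the origin would give

$$
\langle y^*,e\rangle\int_0^1p(t)\,dt=\mu\int p\,d\kappa
$$

for a finitely supported probability measure $\kappa$. Evaluation at $e_0$ gives $\mu=\langle y^*,e\rangle>0$. Evaluation at the other $e_j$ shows that $\kappa$ has the moments of Lebesgue measure. This is impossible, as one sees by integrating the square of a nonzero polynomial that vanishes on the support of $\kappa$. Hence the closure in the condition of [16] cannot be removed here, although all worst-case sets are connected.

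We now show that neither the grid nor the square produces such examples with smooth constraints. The dimension bound in the proof is in the spirit of the bounds for planar graphs in [8], and its use of the Borsuk–Ulam theorem is related to [12]. Joins of set-valued maps are used for Carathéodory-type theorems in [2].

**Theorem 3.6.** *Let $\mathcal U\subset\mathbb R^2$ be compact, and let $\bar z$ be a weakly robust efficient point at which* (H1)–(H4) *hold. Suppose that $\partial_zg_i(\bar z,u)$ is a singleton for all $i$ and $u\in\mathcal U_i(\bar z)$, as is the case when each $g_i(\cdot,u)$ is continuously differentiable. Then $\bar z$ satisfies the Fritz John condition with two scenarios.*

*Proof.* Fix one constraint. Write $\partial_zg(\bar z,u)=\{a(u)\}$ for $u\in\mathcal U(\bar z)$, and put $A=a(\mathcal U(\bar z))$. By (H2), $a$ is weak\* continuous. Under (H1) and (H2), one has $\partial\psi(\bar z)\subset\mathrm{cl}^*\mathrm{co}\,A$ [16, Lemma 2.3]. In view of (3.5), it suffices to show that every point of this hull lies on a segment with ends in $A$.

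*Step 1: a limiting worst-case map.* Let $E\subset Z$ be a finite-dimensional subspace with a Euclidean norm. For $v\in E$ define

$$
W(v):=\bigcap_{\delta>0}\operatorname{cl}\bigcup\{\mathcal U(\bar z+tv')\mid 0<t<\delta,\ v'\in E,\ |v'-v|<\delta\}.
$$

By Lemma 2.2(i), the sets being intersected are nested continua for small $\delta$. Thus $W(v)$ is a continuum in $\mathcal U(\bar z)$. The map $W$ has closed graph and is constant on open rays.

Apply Lemma 2.2(ii) at $z_k$ in direction $v_k$, and at $z_k+t_kv_k$ in direction $-v_k$. Since the subdifferential is a singleton, the quotients in that lemma converge to $\langle a(\bar u),v\rangle$. For $u_k\in\mathcal U(\bar z+t_kv_k)$ and $u'\in\mathcal U(\bar z)$, we have

$$
g(\bar z+t_kv_k,u_k)-g(\bar z,u_k)\ge g(\bar z+t_kv_k,u')-g(\bar z,u').
$$

Dividing by $t_k$ and passing to the limit gives

$$
\langle a(u),v\rangle=\max_{c\in A}\langle c,v\rangle\qquad\text{for }u\in W(v). \tag{3.6}
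$$

*Step 2: the affine dimension of $A$ is at most three.* Otherwise we can choose $E$ of dimension four so that no nonzero $v\in E$ is constant on $A$. By (3.6),

$$
W(v)\cap W(-v)=\emptyset\qquad\text{for }v\ne0. \tag{3.7}
$$

Let $P$ be the boundary of the convex hull of a sufficiently dense generic finite subset of the unit sphere of $E$. It is a simplicial $3$-sphere surrounding the origin. Its simplices have diameter less than $\varepsilon$, and any four of its vertices are linearly independent. With the notation of Lemma 2.5, the map

$$
x\longmapsto\big(\lambda_2(x),\ \lambda_2(x)\varphi_2(x)\big)\in\mathbb R^3,
$$

taken to be zero where $\lambda_2=0$, is continuous. By the Borsuk–Ulam theorem, it takes the same value at two points $x,x'\in P$ on opposite rays.

These points cannot both lie in the $1$-skeleton, since that would give a linear dependence among at most four vertices. Hence $\lambda_2(x)=\lambda_2(x')>0$ and $\varphi_2(x)=\varphi_2(x')$. Letting $\varepsilon\to0$ along a subsequence contradicts (3.7).

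*Step 3: two points suffice.* Let $q\le3$ be the affine dimension of $A$. The case $q=0$ is trivial. Otherwise choose $E$ of dimension $q$ so that restriction to $E$ identifies the affine hull of $A$ with $E^*\cong E\cong\mathbb R^q$. Extend $a$ continuously to a map $\mathbb R^2\to\mathbb R^q$.

Let $p$ be an interior point of $\operatorname{co}A\subset\mathbb R^q$. By (3.6), there is $\gamma>0$ such that $\langle a(u)-p,v\rangle\ge\gamma|v|$ for all $u\in W(v)$. Apply Lemma 2.5 to a fine triangulation of $P=[-1,1]^q$, and put

$$
\Phi(x):=\sum_{j=1}^2\lambda_j(x)\big(a(\varphi_j(x))-p\big),
$$

omitting terms of weight zero. This map is continuous. For small $\varepsilon$, uniform continuity gives $\langle\Phi(x),x\rangle>0$ on the boundary of $P$. By Brouwer's theorem, $\Phi$ has a zero.

Letting $\varepsilon\to0$ expresses $p$ as a convex combination of two points of $A$. The set of all such combinations is compact, so it contains the closure of the interior of $\operatorname{co}A$. This closure is $\mathrm{cl}^*\mathrm{co}\,A$. ∎

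**Example 3.3.** The number two in Theorem 3.6 cannot be lowered. Let $\mathcal U$ be the unit circle, let $Z=\mathbb R^3$, and put $f(z)=-z_3e$ and $g(z,u)=u_1z_1+u_2z_2+z_3$. Each worst-case set is a point or the whole circle, and the origin is weakly robust efficient. With one scenario, (1.1) reads $\langle y^*,e\rangle(0,0,1)=\mu(u_1,u_2,1)$, which forces $\mu=0$ and $y^*=0$.

## 4. Robust duality

For $s\in\mathbb N$, consider the Mond–Weir dual of [16] restricted to $s$ scenarios per constraint:

$$
(\mathrm{RD}_s)\qquad\max\nolimits_K\ \{f(y)\mid(y,y^*,\mu)\in F_s\}.
$$

Here $F_s$ consists of the triples in $Z\times(K^+\setminus\{0\})\times\mathbb R^n_+$ for which there are nonempty $S_i\subset\mathcal U_i(y)$ with $|S_i|\le s$ and

$$
0\in\partial\langle y^*,f\rangle(y)+\sum_{i=1}^n\mu_iC_i(y,S_i),\qquad\mu_i\psi_i(y)\ge0\quad(i=1,\dots,n). \tag{4.1}
$$

Following [16], the pair $(f,g)$ is *type I pseudo convex* at $y$ if, for all $z\in Z$, $y^*\in K^+$, $u\in\mathcal U$ and $i$,

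$$
\begin{aligned}
\langle y^*,f(z)-f(y)\rangle<0&\ \Longrightarrow\ \langle c,z-y\rangle<0\quad\forall c\in\partial\langle y^*,f\rangle(y),\\
g_i(z,u)\le g_i(y,u)&\ \Longrightarrow\ \langle c,z-y\rangle\le0\quad\forall c\in\partial_zg_i(y,u).
\end{aligned}
$$

Weak duality is inherited from [16, Theorem 4.1]. We recall the short argument.

**Theorem 4.1 (Weak Duality).** *Let $z\in F$ and $(y,y^*,\mu)\in F_s$. If $(f,g)$ is type I pseudo convex at $y$, then $f(z)-f(y)\notin-\operatorname{int}K$.*

*Proof.* Otherwise every element of $\partial\langle y^*,f\rangle(y)$ is negative at $z-y$. If $\mu_i>0$ and $u\in S_i$, then $g_i(z,u)\le0\le\psi_i(y)=g_i(y,u)$. Hence every element of $C_i(y,S_i)$ is nonpositive at $z-y$. This contradicts (4.1). ∎

**Theorem 4.2 (Strong Duality).** *Let $\mathcal U$ be locally connected, let $\dim Z=\infty$, and let $s\in\mathbb N$. The following are equivalent.*

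(i) *$s\ge b(\mathcal U)$.*

(ii) *Whenever $(f,g)$ is type I pseudo convex everywhere and $\bar z$ is a weakly robust efficient point satisfying* (H1)–(H4) *and* (CQ), *some triple $(\bar z,y^*,\mu)$ is a weakly efficient solution of $(\mathrm{RD}_s)$.*

(iii) *Under the hypotheses of* (ii), *the set $F_s$ is always nonempty.*

*Proof.* If (i) holds, Theorem 3.3 gives a triple $(\bar z,y^*,\mu)\in F_s$. By Theorem 4.1, no dual feasible value lies in $f(\bar z)+\operatorname{int}K$. This proves (ii), which implies (iii).

If $s<b(\mathcal U)$, take the problem of Theorem 3.4. Its objective is linear and its constraint is convex in $z$, so it is type I pseudo convex everywhere. It satisfies the other hypotheses of (ii) at the origin. By Theorem 3.4(iv), $F_s=\emptyset$, so (iii) fails. ∎
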